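# The Fractional Lattice and the Parallel Cost of Inverting Sylvester Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive flows are often inverted by parallel iterations, which need at most $n$ rounds on $n$ tokens and usually far fewer. This paper asks whether good conditioning guarantees that speed-up. We construct Sylvester flows with any condition number $\kappa>1$ on which every algorithm needs $n^{\alpha(\kappa)-o(1)}$ rounds, where $\alpha(\kappa)=\frac4\pi\arctan\sqrt\kappa-1$. The bound holds for randomized algorithms that see the flow and all its derivatives at polynomially many points per round, and it also holds for sampling. The exponent tends to one as $\kappa$ grows. At $\kappa=2\log^2 n$, plain fixed-point iteration is optimal up to a constant factor. In the other direction, we give an algorithm with $n^{O(\kappa-1)}$ rounds, which determines the optimal exponent up to an absolute factor for every $\kappa$. The hard flows are built from causal convolutions of fractional order, together with a gate that hides them from derivative queries while preserving their conditioning.

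## 1 Introduction

A normalizing flow is trained in one direction and sampled in the other. For an autoregressive flow the two directions have very different costs. The likelihood takes one evaluation of a network, whereas the standard inverse takes one evaluation per token.

Hoogeboom et al. (2020) invert their generalized Sylvester flows by updating all coordinates at once. In dimension $d$ they bound the error after $t$ iterations by a multiple of $t^{d-1}\gamma^t$, where $\gamma<1$. This is no improvement on sequential inversion, yet they observe convergence within about 50 iterations. Similar solvers now accelerate large transformer flows (Liu and Qin, 2025; Zhang et al., 2025).

Some assumption is needed to explain this, because a flow that amplifies errors can pass a secret from each token to the next. The natural candidate is *conditioning*: neither the flow nor its inverse should stretch distances much. For Markovian systems, Gonzalez et al. (2025) identify conditioning as the property that enables parallel evaluation. One may therefore hope that some solver, perhaps better than any now known, inverts every well-conditioned flow in polylogarithmically many rounds.

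In this paper we prove that no such black-box solver exists, even for flows arbitrarily close to isometries. For every $\eta>0$, a constant condition number suffices to force $n^{1-\eta}$ rounds. The proof introduces a linear flow, the *fractional lattice*, which is autoregressive in time but behaves like a cyclic shift across channels. Gating this lattice forces any algorithm to discover its channels one at a time. We also give two conditions under which a speed-up can be guaranteed.

## 2 Background

Consider $x=(x_1,\dots,x_n)$ with tokens $x_t\in\mathbb R^m$, and let $d=nm$. All vector norms are Euclidean. A generalized Sylvester flow has the form $x+W^{-1}f_{\rm AR}(Wx)$, where $f_{\rm AR}$ has a triangular Jacobian. We study the case $W=I$ with a strictly autoregressive residual:

$$F(x)=x+f_{\rm AR}(x),\qquad f_{\rm AR}(x)_t\ \text{ depends only on } x_1,\dots,x_{t-1}. \tag{1}$$

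These flows are bijective and preserve volume. The diagonal of the Jacobian of $f_{\rm AR}$ is zero, so they meet the contraction constraint of Hoogeboom et al. for every $\gamma$. Lower bounds for (1) thus apply to Sylvester flows in general, and also to affine autoregressive flows.

Let $\mathcal S(n,m,\kappa)$ be the set of $C^\infty$ flows (1) such that

$$\kappa^{-1/2}\|x-x'\|\le\|F(x)-F(x')\|\le\kappa^{1/2}\|x-x'\|\qquad\text{for all }x,x'.$$

Every Jacobian of such a flow has condition number at most $\kappa$.

### 2.1 Parallel Inversion

An algorithm is given $y$ and seeks $x^*=F^{-1}(y)$. In each *round* it submits a batch of query points. For each point it receives the germ of $F$ there, which includes the value and the derivatives of all orders. Between rounds it may use randomness and unlimited computation. Its output $\hat x$ has *accuracy* $\varepsilon$ if

$$\|\hat x-x^*\|\le\varepsilon\,\|F(0)-y\|.$$

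This model covers Jacobi and Gauss–Seidel iterations, Anderson acceleration, gradient and Newton methods, and randomized smoothing. The fixed-point iteration $x\leftarrow y-f_{\rm AR}(x)$ is exact after $n$ rounds.

Let $\theta(\kappa)$ be the infimum of the exponents $\theta$ for which some algorithm reaches accuracy $1/2$ on $\mathcal S(n,m,\kappa)$, for all $n$, $m$ and $y$, with probability at least $2/3$, using $O(n^\theta)$ rounds and $\mathrm{poly}(d)$ queries. Implied constants may depend on $\kappa$ and $\theta$, but not on $m$. Clearly $\theta(\kappa)\le1$.

### 2.2 Causal Convolutions as Power Series

Identify a sequence $(a_1,a_2,\dots)$ with the series $\sum_t a_t\zeta^{t-1}$. Let $g$ be analytic on the unit disc, with real Taylor coefficients. It acts on sequences of length $t$ by multiplication, followed by removal of the terms of degree $t$ and higher. This is a causal convolution whose equivalent matrix has diagonal $g(0)$. Products of functions correspond to compositions of convolutions.

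The same holds for matrix-valued $g$. If $\|g(\zeta)\|\le1$ on the disc, then the convolution has norm at most one at every length, finite or infinite. This follows from Parseval's identity on the circles $|\zeta|=r$, letting $r\to1$.

## 3 The Fractional Lattice

Fix $0<\alpha<1$ and define

$$L=\tan\frac{(1+\alpha)\pi}{4},\qquad \Gamma(\zeta)=\Big(\frac{1-\zeta}{1+\zeta}\Big)^{\alpha/2},\qquad w=\frac{1-\Gamma^2}{1+\Gamma^2},\qquad c=\frac{2\Gamma}{1+\Gamma^2}.$$

Here $L>1$. Since $\operatorname{Re}\Gamma^2>0$ on the disc, $w$ and $c$ are analytic and $|w|<1$. A *cell* maps a carry sequence $b$ and an input sequence $u$ to

$$\begin{pmatrix}b'\\ z\end{pmatrix}=S\begin{pmatrix}b\\ u\end{pmatrix},\qquad S=\begin{pmatrix}w&c\\ c&-w\end{pmatrix}. \tag{2}$$

Because $w^2+c^2=1$, we have $S^2=I$. The cell behaves differently on short and long time scales. As $w(0)=0$ and $c(0)=1$, its instantaneous action is the swap $(b'_t,z_t)=(u_t,b_t)$. As $w(\zeta)\to1$ for $\zeta\to1$, a slowly varying carry passes through almost unchanged.

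**Lemma 1**: For sequences of any finite length, both of the following quadratic forms in $(b,u)$ are nonnegative:

$$P^+=\|b\|^2-\|b'\|^2+L\|u\|^2-L^{-1}\|z\|^2,$$
$$P^-=\|b'\|^2-\|b\|^2+L\|z\|^2-L^{-1}\|u\|^2.$$

Their sum is positive definite.

*Proof.* First fix $\zeta$ and let $b,u$ be complex numbers. Equation (2) gives

$$z+u=\Gamma(b+b'),\qquad b-b'=\Gamma(z-u).$$

Put $\phi=2\arg\Gamma$, so that $|\phi|<\alpha\pi/2$. Then

$$|b|^2-|b'|^2=\operatorname{Re}\big[e^{i\phi}(z-u)\overline{(z+u)}\big]\ge\cos\phi\,(|z|^2-|u|^2)-2|\sin\phi|\,|z||u|.$$

Let $l=(1+|\sin\phi|)/\cos\phi=\tan(\pi/4+|\phi|/2)$, which is at most $L$. Using $2|z||u|\le|z|^2/l+l|u|^2$, the right side is at least $|z|^2/l-l|u|^2$. Hence

$$|b'|^2+|z|^2/L\le|b|^2+L|u|^2.$$

This says that $\operatorname{diag}(1,L^{-1/2})\,S(\zeta)\operatorname{diag}(1,L^{-1/2})$ has norm at most one, so $P^+\ge0$ by Section 2.2. Since $S^2=I$, we also get $P^-(b,u)=P^+(b',z)\ge0$.

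Finally,

$$P^++P^-=(L-L^{-1})(\|u\|^2+\|z\|^2). \tag{3}$$

If this vanishes, then $u=0$ and $cb=0$. As $c(0)=1$, it follows that $b=0$. ∎

The *fractional lattice* on $N$ channels chains $N-1$ cells. For inputs $u^1,\dots,u^N\in\mathbb R^n$, its outputs $z^1,\dots,z^N$ are given by

$$b^N=u^N,\qquad (b^j,z^{j+1})=S(b^{j+1},u^j)\quad(j=N-1,\dots,1),\qquad z^1=b^1. \tag{4}$$

Superscripts denote channels and subscripts denote time. The instantaneous swaps compose to the identity, so $z_t-u_t$ depends only on earlier times. Slow signals, however, move from channel $j$ to channel $j+1$, and from channel $N$ back to channel $1$. To produce a slow output on the first channel, one must therefore supply an input on the last.

**Lemma 2**: There is a unit vector $a\in\mathbb R^n$ with the following property. If $N\le n^\alpha/100$ and the lattice has output $(z^1,\dots,z^N)=(a,0,\dots,0)$, then $\|u^N\|\ge0.94$.

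*Proof.* Inverting the cells gives $b^{j+1}=wb^j$, so $u^N=w^{N-1}a$.

Let $r=e^{-5/n}$, and consider the infinite unit sequence $\tilde a_t=\sqrt{1-r^2}\,r^{t-1}$. Taking the inner product with $\tilde a$ evaluates a power series at $r$ and multiplies by $\sqrt{1-r^2}$. Hence $\langle w^{N-1}\tilde a,\tilde a\rangle=w(r)^{N-1}$.

We have $\Gamma(r)^2=\tanh(2.5/n)^\alpha\le2.5\,n^{-\alpha}$. Thus $w(r)\ge1-5n^{-\alpha}$ and $w(r)^{N-1}\ge0.95$. Times after $n$ contribute at most $e^{-5}$ to the inner product, because $\|w^{N-1}\tilde a\|\le1$ and that tail of $\tilde a$ has norm $r^n$. So the first $n$ entries of $w^{N-1}\tilde a$ have norm at least $0.94$. By causality, we may take for $a$ the first $n$ entries of $\tilde a$, normalized. ∎

### 3.1 The Gated Lattice

A linear flow is revealed by one Jacobian. We therefore want each cell to act as a memoryless swap as long as its inputs are small. The difficulty is that the conditioning of (4) rests on cancellations along the whole chain, which a nonlinearity could destroy. We preserve them by thresholding the memory of a cell in coordinates that diagonalize $P^+$ and $P^-$ together.

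A *history* of length $t$ is a vector $h\in\mathbb R^{2t}$ listing $t$ input pairs of a cell. By Lemma 1 and the spectral theorem, there are linear coordinates $\xi_{t,1},\dots,\xi_{t,2t}$ on histories such that

$$P^\pm(h)=\sum_i p^\pm_{t,i}\,\xi_{t,i}(h)^2,\qquad p^\pm_{t,i}\ge0,\qquad p^+_{t,i}+p^-_{t,i}=1.$$

Let $e$ and $e'$ be the histories that vanish before time $t$ and end in $(1,0)$ and $(0,1)$ respectively. Set

$$\beta_{t,i}=|\xi_{t,i}(e)|+|\xi_{t,i}(e')|+\sqrt{L/(2n)}.$$

By (3), the coordinate vectors of $e$ and $e'$ have norm at most $\sqrt L$. Therefore $\|\beta_t\|\le3\sqrt L$ for $t\le n$.

Fix a smooth odd function $\chi$ that is concave and nondecreasing on $[0,\infty)$, with $\chi(s)=s$ on $[-1,1]$ and $|\chi|\le2$. Define the smooth soft threshold

$$\psi(\xi,\tau)=\xi-\tau\chi(\xi/\tau)\quad(\tau>0),\qquad\psi(\xi,0)=\xi.$$

It vanishes for $|\xi|\le\tau$. It is $1$-Lipschitz in $\xi$, and $2$-Lipschitz in $\tau$ because $|\chi(s)-s\chi'(s)|\le2$.

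> **Algorithm 1: Gated cell**
>
> **Inputs:** sequences $b,u$ and thresholds $\rho_1,\dots,\rho_n\ge0$. Let $h_0$ be empty.
>
> **For** $t=1,\dots,n$:
> 1. Append $(b_t,u_t)$ to $h_{t-1}$, and call the result $\tilde h_t$.
> 2. Output as $(b'_t,z_t)$ the last pair of $S\tilde h_t$.
> 3. Define $h_t$ by $\xi_{t,i}(h_t)=\psi\big(\xi_{t,i}(\tilde h_t),\rho_t\beta_{t,i}\big)$ for all $i$.

The *gated lattice* is (4) with gated cells, all using the same $\rho$. For $\rho=0$ it is the linear lattice. For every $\rho$, the residual $z_t-u_t$ depends only on the values of $u$ and $\rho$ before time $t$.

**Lemma 3**: Consider two runs of the gated lattice, and let $\Delta$ denote differences between them. Then

$$\|\Delta z\|\le L\|\Delta u\|+6L\sqrt{Nn}\,\|\Delta\rho\|,\qquad \|\Delta u\|\le L\|\Delta z\|+6L\sqrt{Nn}\,\|\Delta\rho\|.$$

*Proof.* Let $h^j_t$ be the history of cell $j$, and put

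$$H_t^2=\sum_jP^+(\Delta h^j_t),\qquad \tilde H_t^2=\sum_jP^+(\Delta\tilde h^j_t).$$

Steps 1 and 2 are linear and $S$ is causal, so

$$P^+(\Delta\tilde h^j_t)-P^+(\Delta h^j_{t-1})=(\Delta b^{j+1}_t)^2-(\Delta b^j_t)^2+L(\Delta u^j_t)^2-L^{-1}(\Delta z^{j+1}_t)^2.$$

When we sum over $j$, the carry terms telescope to $(\Delta u^N_t)^2-(\Delta z^1_t)^2$. Since $L\ge1$, this gives

$$\tilde H_t^2+L^{-1}\|\Delta z_t\|^2\le H_{t-1}^2+L\|\Delta u_t\|^2.$$

In step 3, every coordinate obeys $|\xi_{t,i}(\Delta h^j_t)|\le|\xi_{t,i}(\Delta\tilde h^j_t)|+2\beta_{t,i}|\Delta\rho_t|$. The form $P^+$ is diagonal with weights in $[0,1]$, so the triangle inequality yields

$$H_t\le\tilde H_t+6\sqrt{LN}\,|\Delta\rho_t|.$$

Now set $E_t^2=H_t^2+L^{-1}\sum_{s\le t}\|\Delta z_s\|^2$. The last two displays imply

$$E_t\le\big(E_{t-1}^2+L\|\Delta u_t\|^2\big)^{1/2}+6\sqrt{LN}\,|\Delta\rho_t|.$$

By induction from $E_0=0$, we obtain $E_n\le\sqrt L\,\|\Delta u\|+6\sqrt{LN}\sum_t|\Delta\rho_t|$. The first claim follows from $\|\Delta z\|\le\sqrt L\,E_n$ and Cauchy–Schwarz.

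The form $P^-$ is diagonal in the same coordinates, and its carry terms telescope to $(\Delta z^1_t)^2-(\Delta u^N_t)^2$. Repeating the argument with $P^-$ therefore exchanges $u$ and $z$, which gives the second claim. ∎

**Lemma 4**: Let $1\le K\le N$, and suppose $|u^j_t|\le\rho_t$ for all $t$ and all $j\ge K$. Then $z^j=u^j$ for $j>K$, and $z^1,\dots,z^K$ are the outputs of the gated lattice on $K$ channels with inputs $u^1,\dots,u^K$.

*Proof.* Suppose a cell has $h_{t-1}=0$, and both its inputs at time $t$ have magnitude at most $\rho_t$. Then it outputs their swap. Moreover $|\xi_{t,i}(\tilde h_t)|\le\rho_t\beta_{t,i}$ for all $i$, so $h_t=0$. Induction on $t$, and downward on $j$, gives $b^j=u^j$ and $z^{j+1}=u^{j+1}$ for $K\le j<N$. In particular $b^K=u^K$, which is how the lattice on $K$ channels starts. ∎

In summary, gating at fixed thresholds costs nothing in conditioning, and it makes the far end of the lattice invisible while the inputs there are small.

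## 4 Inverting Sylvester Flows in Parallel

We obtain a flow by placing the channels along hidden directions of the tokens. Let $V\in\mathbb R^{m\times N}$ have orthonormal columns $v_1,\dots,v_N$, and let $\lambda>0$. Define

$$u_t=V^{\rm T}x_t,\qquad \rho_t=\lambda\sqrt{m+\|x_t\|^2},\qquad F(x)_t=x_t+V(z_t-u_t), \tag{5}$$

where $z$ is the output of the gated lattice. This is a smooth flow of the form (1), with $F(0)=0$. The thresholds grow with the tokens, so an algorithm cannot overcome them with very large queries.

**Theorem 1**: There is an absolute constant $C$ for which the following holds. Let $0<\alpha<1$, $L=\tan((1+\alpha)\pi/4)$, $0<\delta\le1/20$ and $Q\ge1$. Suppose that

$$m\ge C\,\delta^{-2}L^4\,n^{1+\alpha}\log(2nQ),\qquad D\ge\sqrt d.$$

Then there are a vector $y$ of norm $D$ and a random flow $F\in\mathcal S\big(n,m,L^2/(1-\delta)^2\big)$, with $F(0)=0$, that have this property. Any algorithm using at most $Q$ queries in at most $n^\alpha/100-2$ rounds achieves $\|\hat x-F^{-1}(y)\|\le D/2$ with probability at most $1/10$.

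*Proof.* Let $N=\lfloor n^\alpha/100\rfloor$. We may assume $N\ge2$, since otherwise there is no such algorithm. Take the flow (5) with

$$\lambda=\frac{\delta}{6L^2\sqrt{Nn}}.$$

Fix $v_1$, and let $v_2,\dots,v_N$ be a uniformly random orthonormal frame in its orthogonal complement. Set $y_t=Da_tv_1$, with $a$ from Lemma 2.

*Conditioning.* We have $\|\Delta\rho\|\le\lambda\|\Delta x\|$, so the error terms in Lemma 3 are at most $(\delta/L)\|\Delta x\|$. The flow does not change the components of the tokens orthogonal to $V$. Adding these components to both estimates gives

$$\|\Delta F\|\le(L+\delta)\|\Delta x\|,\qquad \|\Delta x\|\le L\|\Delta F\|+\delta\|\Delta x\|.$$

Thus $F$ and $F^{-1}$ are both $L/(1-\delta)$-Lipschitz.

*Location of the solution.* Let $x^*=F^{-1}(y)$ and $u^*_t=V^{\rm T}x^*_t$. Then $\|x^*\|\le LD/(1-\delta)$. Let $\bar u$ be the input on which the linear lattice has the same output $(Da,0,\dots,0)$. Apply Lemma 3 to these two runs, the second having $\rho=0$:

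$$\|u^*-\bar u\|\le\frac\delta L\sqrt{d+\|x^*\|^2}\le2.1\,\delta D\le0.11D.$$

Together with Lemma 2, this shows that

$$\Big(\sum_t\langle x^*_t,v_N\rangle^2\Big)^{1/2}\ge0.83D. \tag{6}$$

*One direction per round.* Fix the random bits of the algorithm. Adding empty rounds if needed, assume it uses $R=N-2$ rounds. Treat its output as a query in round $R+1$.

Let $F^{[K]}$ be the flow (5) built from $v_1,\dots,v_K$ and the lattice on $K$ channels, with the same $\lambda$. Consider a simulation in which the queries of round $r\le R$ are answered by $F^{[r+1]}$. In this simulation, the queries of round $r$ depend only on $v_1,\dots,v_r$. Conditionally on these vectors, each $v_j$ with $j>r$ is uniform on the unit sphere of their orthogonal complement. The spherical cap bound (Ball, 1997, Lemma 2.2) gives, for each token $x_t$ of such a query,

$$\Pr\big[|\langle x_t,v_j\rangle|>\lambda\|x_t\|\big]\le2e^{-(m-N)\lambda^2/2}.$$

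There are at most $(Q+1)nN$ such events, and $\lambda^{-2}\le\delta^{-2}L^4n^{1+\alpha}$. For sufficiently large $C$, with probability at least $9/10$ none of them occurs. Assume this from now on.

Every query of round $r$ then has $|u^j_t|<\rho_t$ for all $t$ and all $j\ge r+1$. These inequalities are strict, so they hold on a neighbourhood of the query. By Lemma 4, $F=F^{[r+1]}$ on that neighbourhood. By induction on $r$, the true run and the simulation coincide.

*The output is inaccurate.* Since $N>R+1$, the output satisfies $|\langle\hat x_t,v_N\rangle|\le\lambda\|\hat x_t\|$ for all $t$. Comparing with (6),

$$\|\hat x-x^*\|\ge0.83D-\lambda\|\hat x\|\ge0.83D-\lambda\|x^*\|-\lambda\|\hat x-x^*\|.$$

Here $\lambda\le0.01$ and $\lambda\|x^*\|\le0.01D$. Hence $\|\hat x-x^*\|>0.8D$. ∎

Taking $D=\sqrt d$ gives data of unit scale. The algorithm then fails by a constant root-mean-square error per coordinate, so the lower bound does not rely on demanding high precision.

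**Corollary 1**: Fix $\kappa>1$ and $0<\alpha<\alpha(\kappa)=\frac4\pi\arctan\sqrt\kappa-1$. The following bounds hold for algorithms that make $\mathrm{poly}(d)$ queries.

1. Inversion on $\mathcal S(n,m,\kappa)$ to accuracy $1/2$ needs $\Omega(n^\alpha)$ rounds, for a width $m=O(n^{1+\alpha}\log n)$.
2. With condition number $2\log^2n$, it needs $\Omega(n)$ rounds, for a width $m=O(n^2\log^5n)$.
3. For scalar tokens, inversion on $\mathcal S(d,1,\kappa)$ needs $\Omega\big((d/\log d)^{\alpha/(2+\alpha)}\big)$ rounds.
4. The same bounds hold for sampling, within total variation $1/2$, from the model that such a flow defines with a standard Gaussian base distribution.

*Proof.* For part 1, $\alpha<\alpha(\kappa)$ means $L^2<\kappa$, so a small constant $\delta$ will do.

For part 2, use $\alpha=1-1/\log n$ and $\delta=1/20$. Then $n^\alpha=n/e$ and $L=\cot(\pi/(4\log n))\le\frac4\pi\log n$.

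For part 3, a flow (1) remains strictly autoregressive when its tokens are split into scalars. Take $n$ to be a small multiple of $(d/\log d)^{1/(2+\alpha)}$ and $m=\lfloor d/n\rfloor$, and let the flow act as the identity on the leftover coordinates.

For part 4, take $D=10\sqrt{\kappa d}$, where $\kappa$ is the condition number in question, and use the flow $F-y$. Its model is the law of $F^{-1}(y+g)$ with $g$ standard Gaussian. By Markov's inequality, $\|g\|\le5\sqrt d$ with probability at least $0.96$, and in that case the sample is within $D/2$ of $x^*$. A sampler would thus succeed in Theorem 1 with probability at least $0.46$. ∎

For example, $\alpha(3)=1/3$ and $\alpha(100)\approx0.87$. In general $\alpha(\kappa)\ge1-4/(\pi\sqrt\kappa)$.

### 4.1 Nearly Isometric Flows

As $\kappa\to1$, we have $\alpha(\kappa)\sim(\kappa-1)/\pi$. A divide-and-conquer algorithm shows that this order is correct.

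**Theorem 2**: Let $1<\kappa\le6/5$, $k=\lfloor\log(6/5)/\log\kappa\rfloor$ and $0<\varepsilon\le1/2$. Flows in $\mathcal S(n,m,\kappa)$ can be inverted to accuracy $\varepsilon$ in at most $(2n)^{1/k}\lceil\log_2(\sqrt\kappa/\varepsilon)\rceil$ rounds. The algorithm is deterministic, uses no derivatives, and makes at most $n$ queries per round.

*Proof.* For an interval $I$ of times and a point $x$, let $\sigma_I(x)$ be the unique tokens on $I$ that solve $F_t=y_t$ for $t\in I$ when the earlier tokens are those of $x$. A *$q$-solver* for $I$ takes any $x$ and returns $\hat x_I$ with

$$\|\hat x_I-\sigma_I(x)\|\le q\,\|x_I-\sigma_I(x)\|.$$

A single time has a $0$-solver with one query. Running a $q$-solver twice in succession gives a $q^2$-solver.

Split $I$ into consecutive intervals $I_1$ and $I_2$. The derivative of $\sigma_{I_2}$ with respect to $x_{I_1}$ is $-J_{22}^{-1}J_{21}$, in terms of the corresponding blocks of a Jacobian $J$ of $F$. Since $J$ is lower triangular, $J_{22}^{-1}$ is a block of $J^{-1}$ and has norm at most $\sqrt\kappa$. Likewise $J_{21}$ is a block of $J-J^{-\rm T}$, which has norm at most $\sqrt\kappa-1/\sqrt\kappa$ by the singular value decomposition. So $\sigma_{I_2}$ is $(\kappa-1)$-Lipschitz in $x_{I_1}$.

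Now run $q$-solvers for $I_1$ and $I_2$ in parallel from the same $x$. They aim at $\tilde\sigma=(\sigma_{I_1}(x),\sigma_{I_2}(x))$. With $E=\|x_I-\sigma_I(x)\|$, the Lipschitz bound gives $\|\tilde\sigma-\sigma_I(x)\|\le(\kappa-1)E$, and hence $\|x_I-\tilde\sigma\|\le\kappa E$. Their joint output is therefore within $(q\kappa+\kappa-1)E$ of $\sigma_I(x)$. At no cost in rounds, we have a $q'$-solver for $I$ with

$$1+q'=\kappa(1+q).$$

Starting from $q\le1/4$, we can double the interval length $k$ times while keeping $q\le1/2$. Running the result twice restores $q\le1/4$. After $\lceil\log_2n\rceil$ doublings we have a $1/2$-solver for the whole sequence, using at most $(2n)^{1/k}$ rounds. Iterate it from $x=0$, where the error is at most $\sqrt\kappa\,\|F(0)-y\|$. ∎

Since $1/k\le11(\kappa-1)$, the two theorems give, for every $\kappa>1$,

$$\frac4\pi\arctan\sqrt\kappa-1\ \le\ \theta(\kappa)\ \le\ \min\{1,\ 11(\kappa-1)\}.$$

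Hence $\theta(\kappa)=\Theta(\min\{1,\kappa-1\})$, and $\theta(\kappa)\to1$ as $\kappa\to\infty$.

### 4.2 Convolutional Flows

The filters of the lattice reach back to the first token. When $f_{\rm AR}$ has a short receptive field, as in a shallow causal convolutional network, conditioning does guarantee fast inversion.

**Theorem 3**: Let $F\in\mathcal S(n,m,\kappa)$, and suppose $f_{\rm AR}(x)_t$ depends only on $x_{t-M},\dots,x_{t-1}$. Then accuracy $\varepsilon\le1/2$ can be reached in $O(\kappa^2M\log(\kappa/\varepsilon))$ rounds, with at most $n$ evaluations per round. *Proof: see Appendix A.*

Applying Corollary 1 to the first $M$ tokens shows that $M^{\alpha(\kappa)-o(1)}$ rounds can be necessary. A polynomial dependence on the receptive field is thus unavoidable for wide tokens.

## 5 Related Work

Parallel solvers for autoregressive equations include fixed-point methods (Song et al., 2019; Hoogeboom et al., 2020), Jacobi and Gauss–Seidel schemes (Song et al., 2021; Liu and Qin, 2025; Zhang et al., 2025), and Newton methods (Lim et al., 2024). Their general guarantees are local convergence or termination after a linear number of steps.

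The closest analysis is that of Gonzalez et al. (2025). For Markovian systems, they relate the Polyak–Łojasiewicz constant of $\frac12\|F(x)-y\|^2$ to the stability of the dynamics. Our flows satisfy the Polyak–Łojasiewicz inequality globally, with constant $1/\kappa$. Theorem 1 therefore shows that this inequality does not by itself enable parallel inversion. There is no conflict with their results, which also involve the curvature of the dynamics: our flows have long memory, and we impose no uniform bound on their curvature. We know of no earlier polynomial lower bound on the rounds needed to invert autoregressive flows of constant condition number.

Hiding a chain of directions by a random rotation goes back to Nemirovski (1994), and our simulation argument follows Woodworth and Srebro (2016) and Carmon et al. (2020). Anari et al. (2024) prove polynomial lower bounds for parallel sampling from conditional marginals, with no assumption on conditioning. The cyclic shift is a classical hard case for Krylov methods (Nachtigal et al., 1992), but it is not triangular, and its transpose inverts it at once. The new step here is a chain that is simultaneously triangular, uniformly bi-Lipschitz and hidden from derivatives.

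Several of our tools come from signal processing and control. The cascade (4) is modelled on the normalized lattice filter of Gray and Markel (1975), with its coefficients replaced by causal filters. The forms $P^\pm$ are storage functions in the sense of Willems (1972). Mills et al. (1978) use a diagonal energy to keep filters stable under coordinatewise nonlinearities. Lemma 3 applies that idea to a system and its inverse at once. Theorem 3 is a nonlinear counterpart of the decay of inverses of banded matrices (Demko et al., 1984).

## 6 Conclusion

We showed that bounded condition number does not allow polylogarithmic black-box inversion of autoregressive flows. With a large constant condition number, no solver improves on fixed-point iteration by more than a small power of the sequence length in the worst case. A guarantee of fast parallel sampling must use further structure, such as a short receptive field.

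Three questions remain open. We do not know the exact value of $\theta(\kappa)$. For scalar tokens and large $\kappa$, there is a gap between our exponent, which approaches $1/3$, and the trivial exponent $1$. Finally, our hard flows are recurrent networks of polynomial size accessed through queries, and we do not know whether they can be made shallow.

## Broader Impact

This work is theoretical. Its worst-case bounds do not imply that trained flows are slow to invert. They may help designers decide which architectural constraints to impose when sampling time must be guaranteed.

## A Details for Convolutional Flows

*Proof of Theorem 3.* For a time $s\ge1$, let $x^{(s)}$ vanish before $s$ and solve $F_t=y_t$ for all $t\ge s$. Its tokens can be computed one per round, starting at time $s$. We show that they approach those of $x^*$ geometrically.

Put $E_t=\sum_{i\ge t}\|x^{(s)}_i-x^*_i\|^2$, where the sum runs over valid token indices. Fix $t\ge s$ and form two hybrid points:

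- $x'$ equals $x^*$ before time $t$, and $x^{(s)}$ from then on.
- $x''$ equals $x^*$ before time $t-M$, and $x^{(s)}$ from then on.

By causality, $F(x')=y$ before time $t$. By the bound on the receptive field, $F(x'')=y$ from time $t$ on. Hence $\|F(x')-y\|\le\|F(x')-F(x'')\|$, and conditioning gives

$$E_t=\|x'-x^*\|^2\le\kappa^2\|x'-x''\|^2=\kappa^2(E_{t-M}-E_t).$$

At $t=s$ this reads $E_s\le\kappa^2\sum_{s-M\le i<s}\|x^*_i\|^2$. In general it implies $E_t\le(1+\kappa^{-2})^{-1}E_{t-M}$. Therefore

$$E_{s+pM}\le\kappa^2(1+\kappa^{-2})^{-p}\sum_{s-M\le i<s}\|x^*_i\|^2. \tag{7}$$

Divide the sequence into consecutive blocks of length $M$. On the block starting at time $t$, output the tokens of $x^{(s)}$ with $s=\max\{1,t-pM\}$. All blocks are computed in parallel in at most $(p+1)M$ rounds.

Blocks with $s=1$ are exact. For the other blocks, the sums in (7) run over disjoint intervals. So

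$$\|\hat x-x^*\|^2\le\kappa^2(1+\kappa^{-2})^{-p}\|x^*\|^2\le\kappa^3(1+\kappa^{-2})^{-p}\|F(0)-y\|^2.$$

Taking $p=O(\kappa^2\log(\kappa/\varepsilon))$ gives accuracy $\varepsilon$. ∎
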